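# Quasi-Optimality of a Low-Rank Strang Splitting for Stiff Positive Semidefinite Matrix Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic low-rank Strang splitting for $\dot X=AX+XA^*+G(t,X)$. We assume that $A$ is normal and dissipative, that the solution is positive semidefinite, and that the nonlinear substep preserves positivity and is Lipschitz in the trace norm. At rank $r$, the trace-norm error is bounded by a constant times the full-rank splitting error plus the best rank-$\lfloor r/12\rfloor$ approximation error of the exact solution, both maximized over time. If the Lipschitz condition is only local, this bound must stay within its radius of validity. The constant is independent of the step size, the dimension, the stiffness and the singular values, and no tangent-space condition is needed. The method rests on a new weighted truncation that stores one additional vector. We also show that any truncation to the $r$ leading singular vectors needs $r$ proportional to the number of steps to satisfy such a bound.

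## Introduction

We study the low-rank integration of
$$
\dot X(t)=AX(t)+X(t)A^*+G(t,X(t)),\qquad X(0)=X^0,\qquad 0\le t\le T, \tag{1}
$$
where $X(t)\in\mathbb C^{m\times m}$, the matrix $A$ is stiff and $G$ is not. Low-rank methods are used because the singular values of $X(t)$ often decay quickly. The basic question is whether this decay alone guarantees that a low-rank integrator is accurate.

Integrators based on dynamical low-rank approximation [2] need a further hypothesis: the component of $G$ normal to the fixed-rank manifold must be bounded by a small $\varepsilon$. This applies to the Lie–Trotter splitting of [3], the projected exponential methods of [4], and the Strang splitting of Scalone and Guglielmi [1], which uses the midpoint BUG integrator [5] and is our starting point. Theorem 1 of [1] states a low-rank error of size $\tau\varepsilon$, where $\tau$ is the step size. That term cannot hold as stated (Remark 1). Our aim is to replace it by the best approximation error of the exact solution.

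Step-truncation methods avoid the tangent space, but their truncation errors accumulate. The comparisons with best approximation ranks known to us therefore lose a power of the step size. The loss is $\tau^{-3}$ for the iterative thresholding of [6], and $\tau^{-1}$ in [7]. Dolbeault, Sachsenmaier and Zoccolan [8] obtain $\tau^{-1}$ for explicit methods and Lipschitz right-hand sides, and show that their scheme needs this factor. These results allow indefinite matrices. Near-optimal ranks are also known for a space-time method for parabolic equations [9], which does not proceed step by step.

All three experiments in [1] share a structure that its analysis does not use: their solutions are positive semidefinite. For the Lyapunov equations this is classical. For the cubic reaction–diffusion problem it follows from the Schur product theorem. Riccati and Lindblad equations have the same property.

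We show that for such problems the factor $\tau^{-1}$ can be replaced by an absolute constant. Let $A$ be normal and dissipative, and let the nonlinear substep preserve positivity and have trace-norm Lipschitz constant $L$. Then our rank-$r$ approximations $Y^n$ satisfy
$$
\|X(t_n)-Y^n\|_*\le 7e^{7Lt_n}\Big(\epsilon_{\rm sp}+\max_{j\le n}\ \min_{\operatorname{rank}Z\le r/12}\|X(t_j)-Z\|_*\Big),
$$
as long as the right-hand side stays within the radius on which $L$ is valid. Here $\epsilon_{\rm sp}$ is the error of the full-rank splitting. It is $O(\tau^2(1+|\log\tau|))$ under smoothing and compatibility conditions like those of [1].

The truncation has to change for this to be possible. In a stiff problem, a small component that persists can matter more than a larger one that is about to be damped. Proposition 4 shows that every rule which keeps only leading singular vectors needs $r\gtrsim\tau^{-1}$, even for a Lyapunov equation. We therefore replace the BUG substep and its truncation by a weighted shrinkage. Its weights are chosen so that the accumulated truncation error satisfies a Schur-product inequality which the stiff flow preserves.

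The idea of shrinking eigenvalues and comparing the trace of the error with its norm comes from the Frequent Directions sketch [10, 11]. That sketch gives a bound of the above type when $A=0$ and $G=G(t)$ is positive semidefinite. Our iteration for the weights resembles the one used for Lewis weights [12].

Section 1 describes the method and Section 2 contains its analysis. Section 3 applies the results to the problems of [1] and proves the lower bound. The paper is theoretical and reports no computations.

## 1 A low-rank approximation of stiff positive semidefinite flows

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms. The Loewner order is $\preceq$, the entrywise product is $\circ$, the entrywise conjugate is $\overline X$, and $\operatorname{Diag}X$ is the diagonal part of $X$. The Schur product theorem states that $X\circ Y\succeq0$ whenever $X,Y\succeq0$ [13].

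Approximability is measured by
$$
\rho_k(X)=\min_{\operatorname{rank}Z\le k}\|X-Z\|_*=\sum_{j>k}\sigma_j(X),\qquad
r_\theta(X)=\min_{k\ge0}\Big(k+\frac{\rho_k(X)}{\theta}\Big).
$$
Thus $r_\theta(X)$ is the least possible value of $\operatorname{rank}Z+\|X-Z\|_*/\theta$. Both $\rho_k$ and $\theta r_\theta$ are $1$-Lipschitz in the trace norm. By Weyl's monotonicity theorem, both are nondecreasing on the positive semidefinite cone.

### 1.1 Splitting into subproblems

Let $\mathcal AZ=AZ+ZA^*$, so that $e^{t\mathcal A}Z=e^{tA}Ze^{tA^*}$, and let $t_n=n\tau$. Let $\Psi_n$ be an exact or approximate solution operator of $\dot Z=G(t,Z)$ from $t_n$ to $t_{n+1}$. The Strang step is
$$
\mathcal S_n(Y)=e^{\frac\tau2\mathcal A}\,\Psi_n\big(e^{\frac\tau2\mathcal A}Y\big)=e^{\tau\mathcal A}Y+F_n(Y), \tag{2}
$$
with the increment
$$
F_n(Y)=e^{\frac\tau2\mathcal A}\big(\Psi_n(Z)-Z\big),\qquad Z=e^{\frac\tau2\mathcal A}Y .
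$$
The full-rank Strang splitting is $X^{n+1}=\mathcal S_n(X^n)$.

### 1.2 The weighted truncation

Let $A$ be normal, with eigenvalues $a_1,\dots,a_m$. In Sections 1 and 2, matrix entries refer to an orthonormal eigenbasis of $A$.

The truncation at step $n$ receives a matrix $\widetilde Y=KK^*$ with $K\in\mathbb C^{m\times q}$, a tolerance $\theta>0$, and a vector $b\in[0,\infty)^m$. This vector records the diagonal of what has been discarded earlier. Put
$$
\nu=\frac{\theta}{10(n+1)(n+2)} .
$$

**1. Choice of the weights.** Start from $D=\operatorname{diag}(d_i)=\nu I$. Compute
$$
p_i=\big(K(I+K^*D^{-1}K)^{-1}K^*\big)_{ii},\qquad
\ell=\sum_i\frac{p_i}{d_i},\qquad w=\frac1\theta\sum_i(2b_i+p_i).
$$
If $\ell\le\max\{\frac12,\frac54w\}$, go to stage 2. Otherwise set
$$
d_i\leftarrow\max\Big\{\nu,\ \frac{\theta p_i}{2b_i+p_i}\Big\}\quad\text{for all }i, \tag{3}
$$
with $0/0=0$, and repeat the computation and the test.

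**2. Shrinkage.** Diagonalize $K^*D^{-1}K=V\operatorname{diag}(\lambda_j)V^*$, where $V$ is unitary with columns $v_j$. Set
$$
Y=\sum_{\lambda_j>1}\Big(1-\frac1{\lambda_j}\Big)(Kv_j)(Kv_j)^*,\qquad R=\widetilde Y-Y .
$$

**3. Update.** Return $Y$ in factored form, together with $b_i^+=b_i+R_{ii}$.

### 1.3 The low-rank integrator

Start from $\widetilde Y^0=X^0$ and $b=0$. For $n=0,1,\dots$, truncate $\widetilde Y^n$ to obtain $Y^n$ and $b^+$. Then set
$$
\widetilde Y^{n+1}=\mathcal S_n(Y^n),\qquad b_i\leftarrow e^{2\tau\operatorname{Re}a_i}\,b_i^+ .
$$

In the **adaptive variant**, $\theta>0$ is fixed. It is not scaled with $\tau$.

In the **fixed-rank variant**, only $r\ge1$ is prescribed, and initially $\theta=0$.

- If $\operatorname{rank}\widetilde Y^n\le r$, set $Y^n=\widetilde Y^n$ and $b^+=b$.
- Otherwise set $\theta\leftarrow\max\{\theta,\sigma_{r+1}(\widetilde Y^n)\}$ and truncate. While the result has rank above $r$, reject it, double $\theta$, and truncate the same pair $(\widetilde Y^n,b)$ again.

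The value of $\theta$ is carried to the next step, so it never decreases.

## 2 Convergence analysis

### 2.1 The main results

**Assumption 1.**

(a) $A$ is normal and $\operatorname{Re}a_i\le0$ for all $i$.

(b) $X(t)\succeq0$ on $[0,T]$, and $\Psi_n(Z)\succeq0$ whenever $Z\succeq0$.

(c) There are $L\ge0$ and $\gamma\in(0,\infty]$ such that
$$
\|F_n(Y)-F_n(Y')\|_*\le\tau L\|Y-Y'\|_*
$$
for all $Y,Y'\succeq0$ within trace-norm distance $\gamma$ of $X(t_n)$.

By (a), $e^{t\mathcal A}$ is a contraction in all three norms. We split the error into
$$
E^n_{\rm sp}=X(t_n)-X^n,\qquad E^n_{\rm lr}=X^n-Y^n,
$$
and put $\epsilon_{\rm sp}=\max_{j\le n}\|E^j_{\rm sp}\|_*$. Throughout, $t_n\le T$.

**Theorem 1 (Quasi-optimality at fixed rank).** *Let Assumption 1 hold and let $0\le k\le r/12$. The fixed-rank variant produces matrices $Y^n\succeq0$ of rank at most $r$, and*
$$
\|X(t_n)-Y^n\|_*\le7e^{7Lt_n}\Big(\epsilon_{\rm sp}+\max_{j\le n}\rho_k\big(X(t_j)\big)\Big), \tag{4}
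$$
*provided the right-hand side does not exceed $\gamma$.*

**Theorem 2 (Quasi-optimal adaptive ranks).** *Let Assumption 1 hold and put $\bar r=\max_{j\le n}r_\theta(X(t_j))+\epsilon_{\rm sp}/\theta$. The adaptive variant satisfies*
$$
\|X(t_n)-Y^n\|_*\le3e^{3Lt_n}\theta\,\bar r,\qquad \operatorname{rank}Y^n\le10e^{3Lt_n}\,\bar r,
$$
*provided $3e^{3Lt_n}\theta\bar r\le\gamma$.*

If the increments preserve the Loewner order, the rank bound has an absolute constant and involves only the current time.

**Theorem 3 (Order-preserving increments).** *Let Assumption 1(a),(b) hold, and suppose that $F_n(Y)\preceq F_n(Y')$ whenever $0\preceq Y\preceq Y'$. Then both variants satisfy $0\preceq Y^n\preceq X^n$, and the adaptive variant satisfies*
$$
\operatorname{rank}Y^n\le10\,r_\theta(X^n). \tag{5}
$$
*Suppose in addition that $\|F_j(X^j)-F_j(Y)\|_F\le\tau L\|X^j-Y\|_F$ for all $j$ and all $0\preceq Y\preceq X^j$. Then*
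$$
\|E_{\rm lr}^n\|_F\le
\begin{cases}
2e^{Lt_n}\,\theta\,\max_{j\le n}r_\theta(X^j)^{1/2}&\text{(adaptive)},\\[2pt]
17e^{Lt_n}\,r^{-1/2}\max_{j\le n}\rho_k(X^j)&\text{(fixed rank, }k\le r/12).
\end{cases} \tag{6}
$$

For example, let $\sigma_i(X^j)\le Ci^{-s}$ uniformly in $j$, with $s>1$. Then (6) gives the Frobenius error $O(r^{1/2-s})$, which is the rate of best approximation for this decay.

These theorems use neither parabolic smoothing nor a compatibility condition. Those enter only in the estimate of $\epsilon_{\rm sp}$.

**Assumption 2.** Put $g(t)=G(t,X(t))$. There are constants $C_s$ and $B$ with the following properties.

(a) $\|Ae^{tA}\|_2\le C_s/t$ for $t>0$.

(b) The function $g$ is $C^2$, and $g,\dot g,\ddot g,\mathcal Ag$ are bounded by $B$ in the trace norm.

(c) $\|G(s,Z)-g(t)\|_*\le B(|s-t|+\|Z-X(t)\|_*)$ whenever $\|Z-X(t)\|_*\le\gamma$.

(d) The substep has order two: for $Z=e^{\frac\tau2\mathcal A}X(t_n)$,
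$$
\big\|\Psi_n(Z)-Z-\tau G\big(t_{n+1/2},Z+\tfrac\tau2G(t_n,Z)\big)\big\|_*\le B\tau^3 .
$$

The bound on $\mathcal Ag$ is the compatibility condition of [1], taken in the trace norm.

**Corollary 1.** *Under Assumptions 1 and 2 there are $c_0,\tau_0>0$, depending only on $C_s,B,L,T,\gamma$, with the following property. For $\tau\le\tau_0$ the fixed-rank variant satisfies*
$$
\|X(t_n)-Y^n\|_*\le c_0\tau^2(1+|\log\tau|)+7e^{7LT}\max_{t\le T}\rho_{\lfloor r/12\rfloor}\big(X(t)\big),
$$
*provided the right-hand side does not exceed $\gamma$.*

**Remark 1.** The low-rank error cannot in general tend to zero with $\tau$. Take $m=2$, $r=1$, $A=0$, $X^0=\operatorname{diag}(1,0)$ and $G=\operatorname{diag}(0,\varepsilon)$, with $\varepsilon T\le1$. The hypotheses of [1] hold with no initial error, yet every rank-one matrix is at distance at least $\varepsilon t$ from $X(t)$. Hence the term $\tau\varepsilon$ in [1, Theorem 1] is too small. We use no result of [1] below.

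### 2.2 Detailed proofs

We first treat the full-rank scheme, then a single truncation, and then the accumulation of all truncations.

#### 2.2.1 The error of the full-rank splitting

The following argument is the standard one for Strang splitting with analytic semigroups; compare [14]. We include it because we need the trace norm.

**Proposition 1.** *Under Assumptions 1 and 2, $\epsilon_{\rm sp}\le C\tau^2(1+|\log\tau|)$ for $\tau\le\tau_0$. The constants $C,\tau_0$ depend only on $C_s,B,L,T,\gamma$.*

*Proof.* Put $t=t_{j+1/2}$ and $Z=e^{\frac\tau2\mathcal A}X(t_j)$. Then
$$
X(t)-Z=\int_0^{\tau/2}e^{s\mathcal A}g(t-s)\,ds=\tfrac\tau2g(t)+O(\tau^2),
$$
because the derivative of the integrand is bounded by $2B$. Assumption 2(c) gives $G(t_j,Z)=g(t)+O(\tau)$. Hence $Z+\frac\tau2G(t_j,Z)=X(t)+O(\tau^2)$. By Assumption 2(c),(d),
$$
F_j(X(t_j))=\tau e^{\frac\tau2\mathcal A}g(t_{j+1/2})+O(\tau^3).
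$$
With $f(s)=e^{(t_n-s)\mathcal A}g(s)$, variation of constants yields
$$
E^n_{\rm sp}=\int_0^{t_n}f(s)\,ds-\tau\sum_{j<n}f(t_{j+1/2})+\sum_{j<n}e^{(n-1-j)\tau\mathcal A}\big(F_j(X(t_j))-F_j(X^j)\big)+O(\tau^2).
$$
We have $\ddot f=e^{(t_n-s)\mathcal A}\big(\mathcal A(\mathcal Ag-2\dot g)+\ddot g\big)$ and $\|e^{t\mathcal A}\mathcal AZ\|_*\le2C_st^{-1}\|Z\|_*$. Therefore $\|\ddot f(s)\|_*\le C(1+(t_n-s)^{-1})$.

The Peano kernel of the composite midpoint rule is at most $\frac12\min\{\tau,t_n-s\}^2$. So the quadrature error is $O(\tau^2(1+|\log\tau|))$. While $\|E^j_{\rm sp}\|_*\le\gamma$ for $j<n$, the last sum is bounded by $\tau L\sum_{j<n}\|E^j_{\rm sp}\|_*$. The discrete Gronwall inequality and induction on $n$ give the claim for small $\tau_0$. ∎

#### 2.2.2 A single truncation

**Lemma 1.** *Put $\kappa=1+\log(1+\|\widetilde Y\|_2/\nu)$. Stage 1 stops after at most $\lceil5\kappa\log(2q\kappa)\rceil$ updates. The output satisfies $Y\succeq0$, $0\preceq R\preceq D$, and*
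$$
d_i(2b_i+R_{ii})\le\theta R_{ii}+2\nu b_i^+\quad\text{for all }i, \tag{7}
$$
$$
\theta\operatorname{rank}Y\le5\sum_ib_i^+ . \tag{8}
$$

*Proof.* For any iterate $D$, let $\lambda_j$ be the eigenvalues of $K^*D^{-1}K$. Since $D\succeq\nu I$, they lie in $[0,\|\widetilde Y\|_2/\nu]$. By cyclicity of the trace,
$$
\ell=\sum_j\frac{\lambda_j}{1+\lambda_j}. \tag{9}
$$

*Termination.* Let $\Phi=\log\det(I+K^*D^{-1}K)$. For $\lambda\ge0$,
$$
\frac\lambda{1+\lambda}\le\log(1+\lambda)\le\frac\lambda{1+\lambda}\big(1+\log(1+\lambda)\big).
$$
Hence $\ell\le\Phi\le\kappa\ell\le\kappa q$.

As a function of the variables $1/d_i$, the quantity $\Phi$ is concave, with partial derivatives $p_i$. The weights $d_i'$ produced by (3) satisfy $p_i/d_i'\le(2b_i+p_i)/\theta$. An update takes place only if $w<\frac45\ell$, so the new value $\Phi'$ satisfies
$$
\Phi'\le\Phi+\sum_ip_i\Big(\frac1{d_i'}-\frac1{d_i}\Big)\le\Phi+w-\ell\le\Phi-\frac\ell5\le\Big(1-\frac1{5\kappa}\Big)\Phi .
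$$
After the stated number of updates we would have $\ell\le\Phi\le\frac12$, and the loop stops.

*Order relations.* Clearly $Y\succeq0$, and
$$
R=\sum_j\frac{(Kv_j)(Kv_j)^*}{\max\{1,\lambda_j\}}\succeq0 .
$$
The vectors $D^{-1/2}Kv_j$ are orthogonal, with squared lengths $\lambda_j$. Hence $D^{-1/2}RD^{-1/2}\preceq I$. Since $\max\{1,\lambda_j\}\le1+\lambda_j$, we also have $R_{ii}\ge p_i$.

*Proof of (7).* Each $p_i$ is nondecreasing in $D$, and $x\mapsto x/(2b_i+x)$ is nondecreasing on $[0,\infty)$. So (3) is a monotone map. The first update cannot decrease $D=\nu I$, and by induction no update decreases $D$ or any $p_i$. The final weights therefore satisfy
$$
d_i\le\max\Big\{\nu,\frac{\theta p_i}{2b_i+p_i}\Big\}\le\nu+\frac{\theta R_{ii}}{2b_i+R_{ii}} .
$$
Multiply by $2b_i+R_{ii}$ and use $2b_i+R_{ii}\le2b_i^+$.

*Proof of (8).* Every $\lambda_j>1$ contributes more than $\frac12$ to (9). If $\ell\le\frac12$, then $Y=0$. Otherwise
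$$
\operatorname{rank}Y\le2\ell\le\frac52w\le\frac5{2\theta}\sum_i(2b_i+R_{ii})\le\frac5\theta\sum_ib_i^+ .\qquad∎
$$

#### 2.2.3 The accumulated truncation error

The next result is the core of the analysis. It allows arbitrary increments, which may depend on the computed solution.

**Proposition 2.** *Let Assumption 1(a) hold. Run either variant from $\widetilde Y^0\succeq0$ with*
$$
\widetilde Y^{n+1}=e^{\tau\mathcal A}Y^n+F^n,
$$
*where $F^n$ are any matrices for which $\widetilde Y^{n+1}\succeq0$. Define*
$$
Z^0=\widetilde Y^0,\qquad Z^{n+1}=e^{\tau\mathcal A}Z^n+F^n,\qquad E^n=Z^n-Y^n .
$$
*Then $0\preceq E^n\preceq Z^n$, and the following bounds hold.*

*(i) In the adaptive variant,*
$$
\operatorname{rank}Y^n\le10\,r_\theta(Z^n),\qquad \|E^n\|_*\le2\theta\,r_\theta(Z^n),\qquad \|E^n\|_F\le2\theta\,r_\theta(Z^n)^{1/2}.
$$

*(ii) In the fixed-rank variant, each step has finitely many rejections. For $k\le r/12$ and $z=\max_{j\le n}\rho_k(Z^j)$,*
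$$
\|E^n\|_*\le6z,\qquad\|E^n\|_F\le17\,r^{-1/2}z .
$$

*Proof.* With $R^n=\widetilde Y^n-Y^n\succeq0$ and $E^{-1}=0$, we have
$$
E^n=e^{\tau\mathcal A}E^{n-1}+R^n .
$$
So $E^n\succeq0$, and $E^n\preceq Z^n$ because $Y^n\succeq0$. The same recursion shows that, at step $n$, the vector $b$ is the diagonal of $e^{\tau\mathcal A}E^{n-1}$ and $b^+$ is the diagonal of $E^n$. Note that $Z^n$ does not depend on the truncation performed at step $n$.

*Step 1: the invariant.* Let $\theta$ be the current tolerance and put
$$
c_n=1+\sum_{j=0}^n\frac1{5(j+1)(j+2)}<\frac65,\qquad c_{-1}=1.
$$
We claim that
$$
E^n\circ\overline{E^n}\preceq c_n\theta\operatorname{Diag}E^n. \tag{10}
$$
This is trivial for $n=-1$. Assume it for $n-1$. It remains true if $\theta$ has since increased.

Put $E=e^{\tau\mathcal A}E^{n-1}$ and $W=\operatorname{diag}(e^{2\tau\operatorname{Re}a_i})\preceq I$. Then $\operatorname{Diag}E=W\operatorname{Diag}E^{n-1}$, and
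$$
E\circ\overline E=W\big(E^{n-1}\circ\overline{E^{n-1}}\big)W\preceq c_{n-1}\theta\,W^2\operatorname{Diag}E^{n-1}\preceq c_{n-1}\theta\operatorname{diag}(b_i). \tag{11}
$$
If the truncation is skipped, (10) follows.

Otherwise write $R=R^n$ and $S=2E+R\succeq0$. With the real part taken entrywise,
$$
E^n\circ\overline{E^n}-E\circ\overline E=\operatorname{Re}\big(R\circ\overline S\big).
$$
By Lemma 1 and the Schur product theorem, $(D-R)\circ\overline S\succeq0$. Its entrywise real part is then positive semidefinite too. Since $D$ is diagonal, (7) gives
$$
\operatorname{Re}\big(R\circ\overline S\big)\preceq\operatorname{diag}\big(d_i(2b_i+R_{ii})\big)\preceq\operatorname{diag}\big(\theta R_{ii}+2\nu b_i^+\big).
$$
Adding (11) and using $c_{n-1}\ge1$, we obtain
$$
E^n\circ\overline{E^n}\preceq(c_{n-1}\theta+2\nu)\operatorname{diag}(b_i^+)=c_n\theta\operatorname{Diag}E^n .
$$
This proves (10).

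*Step 2: comparison with best approximation.* Evaluating (10) on the vector $(1,\dots,1)^\top$ gives
$$
\|E^n\|_F^2\le\tfrac65\theta\operatorname{tr}E^n. \tag{12}
$$
For any $k\ge0$, the $k$ largest eigenvalues of $E^n$ sum to at most $\sqrt k\,\|E^n\|_F$. The others sum to $\rho_k(E^n)\le\rho_k(Z^n)$. Hence
$$
\operatorname{tr}E^n\le\sqrt{\tfrac65k\theta\operatorname{tr}E^n}+\rho_k(Z^n)\le\tfrac35k\theta+\tfrac12\operatorname{tr}E^n+\rho_k(Z^n),
$$
and therefore
$$
\|E^n\|_*=\operatorname{tr}E^n\le\tfrac65k\theta+2\rho_k(Z^n). \tag{13}
$$
Whenever a truncation is performed, (8) and (13) give
$$
\operatorname{rank}Y^n\le6k+10\rho_k(Z^n)/\theta. \tag{14}
$$
Choosing $k$ to attain the minimum in $r_\theta(Z^n)$ and using (12) proves (i).

*Step 3: fixed rank.* Let $k\le r/12$. Steps 1 and 2 apply to every trial truncation, including rejected ones. By (14), a rejection at step $j$ implies
$$
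r<\frac r2+\frac{10\rho_k(Z^j)}\theta,\qquad\text{that is,}\qquad\theta<\frac{20\rho_k(Z^j)}r .
$$
Since $\theta>0$ in every trial, there are finitely many rejections. Each doubling leaves $\theta<40\rho_k(Z^j)/r$.

The only other increase sets $\theta=\sigma_{r+1}(\widetilde Y^j)$. Since $\widetilde Y^j\preceq Z^j$, this value is at most $\rho_k(Z^j)/(r+1-k)\le2\rho_k(Z^j)/r$.

Thus $\theta\le40z/r$ up to step $n$. Now (13) gives $\|E^n\|_*\le4z+2z$, and (12) gives $\|E^n\|_F^2\le288z^2/r$. ∎

#### 2.2.4 Proofs of the main results

We apply Proposition 2 with $F^n=F_n(Y^n)$. Assumption 1(b) ensures that $\widetilde Y^n\succeq0$ and $X^n\succeq0$. We have
$$
E^j_{\rm lr}=(X^j-Z^j)+E^j,\qquad
X^j-Z^j=\sum_{i<j}e^{(j-1-i)\tau\mathcal A}\big(F_i(X^i)-F_i(Y^i)\big). \tag{15}
$$
Under Assumption 1(c), if $X^i$ and $Y^i$ lie within distance $\gamma$ of $X(t_i)$ for all $i<j$, then
$$
\|X^j-Z^j\|_*\le u_j:=\tau L\sum_{i<j}\|E^i_{\rm lr}\|_* . \tag{16}
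$$

*Proof of Theorem 1.* Put $\delta=\epsilon_{\rm sp}+\max_{j\le n}\rho_k(X(t_j))$. We show by induction on $j\le n$ that
$$
\|E^j_{\rm lr}\|_*\le 6\delta+7u_j\le6\delta(1+7\tau L)^j. \tag{17}
$$
Suppose this holds for all $i<j$. Then $X^i$ and $Y^i$ lie within $7e^{7Lt_n}\delta\le\gamma$ of $X(t_i)$, so (16) holds up to index $j$. As $u_i$ is nondecreasing, $\max_{i\le j}\rho_k(Z^i)\le\delta+u_j$. Proposition 2(ii) and (15) give
$$
\|E^j_{\rm lr}\|_*\le u_j+6(\delta+u_j).
$$
The second inequality in (17) follows from $u_0=0$ and $u_j=u_{j-1}+\tau L\|E^{j-1}_{\rm lr}\|_*$. Adding $\epsilon_{\rm sp}\le\delta$ to (17) proves (4). ∎

Corollary 1 follows from Theorem 1 and Proposition 1.

*Proof of Theorem 2.* We use the same induction. Now (16) gives $r_\theta(Z^j)\le\bar r+u_j/\theta$. By Proposition 2(i) and (15),
$$
\|E^j_{\rm lr}\|_*\le2\theta\bar r+3u_j\le2\theta\bar r(1+3\tau L)^j,
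$$
$$
\operatorname{rank}Y^j\le10\Big(\bar r+\frac{u_j}\theta\Big)\le\frac5\theta\,(2\theta\bar r+3u_j).
$$
Since $\epsilon_{\rm sp}\le\theta\bar r$, these inequalities give both claims and keep the iterates within distance $\gamma$. ∎

*Proof of Theorem 3.* Suppose that $0\preceq Y^i\preceq X^i$ for $i<n$. Then every term of the sum in (15) is positive semidefinite, so
$$
0\preceq Y^n\preceq Z^n\preceq X^n .
$$
By induction this holds for all $n$. We may therefore replace $Z^j$ by $X^j$ in the bounds of Proposition 2, which proves (5). Under the additional hypothesis, (15) gives
$$
\|E^n_{\rm lr}\|_F\le\|E^n\|_F+\tau L\sum_{j<n}\|E^j_{\rm lr}\|_F .
$$
The discrete Gronwall inequality and Proposition 2 yield (6). ∎

### Implementation and further remarks

**Cost.** Besides the factor of $Y^n$, the method stores the $m$ numbers $b_i$ and the tolerance. Each update (3) costs $O(mq^2+q^3)$ operations, and Lemma 1 bounds the number of updates. The factor $K$ must be expressed in the eigenbasis of $A$. For the finite-difference Dirichlet Laplacian this is a fast sine transform.

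Our theorems bound the stored ranks. The intermediate width $q$ depends on $G$. It is at most $r+\operatorname{rank}Q$ for a Lyapunov equation with forcing $Q$, but can be much larger for entrywise powers.

**A computable error bound.** After step $n$, the number $\sum_ib_i^+$ equals $\|E^n\|_*$. While (16) holds, (15) gives
$$
\|E^n_{\rm lr}\|_*\le e^{Lt_n}\max_{j\le n}\|E^j\|_* .
$$

**Other base schemes and operators.** Theorems 1–3 use (2) only through the form $e^{\tau\mathcal A}Y+F_n(Y)$. They hold for any positivity-preserving one-step method of this form that satisfies the stated conditions on $F_n$.

If $A=P\Lambda P^{-1}$ is diagonalizable with eigenvalues in the closed left half-plane, the method can be applied to $P^{-1}XP^{-*}$. For $\gamma=\infty$, the bound (4) then holds with the prefactor and $L$ both multiplied by $\|P\|_2^2\|P^{-1}\|_2^2$.

**Equations without positivity.** For general matrices we obtain a weaker result, in which the best approximation error is replaced by a width of the increments. We use the stacking device of [15]. For a singular value decomposition $F=U\Sigma V^*$, put
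$$
\widehat F=\begin{pmatrix}U\\V\end{pmatrix}\Sigma\begin{pmatrix}U\\V\end{pmatrix}^*\succeq0 .
$$
Run the fixed-rank variant in dimension $2m$, with operator $A\oplus A$, initial value $\widehat{X^0}$ and increments $\widehat{F_n(Y^n)}$. Here $Y^n$ denotes the upper right block of the iterate.

**Proposition 3.** *Let Assumption 1(a) hold, and let the inequality in Assumption 1(c) hold for all matrices. Put $M=e^{\tau A}$, $H_0=X^0$, $H_{i+1}=F_i(X^i)$, and*
$$
\omega_k=\max_{j\le n}\ \min_{\Pi_1,\Pi_2}\sum_{i\le j}\Big(\|(I-\Pi_1)M^{j-i}H_i\|_*+\|(I-\Pi_2)M^{j-i}H_i^*\|_*\Big),
$$
*where $\Pi_1,\Pi_2$ are orthogonal projections of rank at most $k$. If $k\le r/24$, then $\|X^n-Y^n\|_*\le3e^{7Lt_n}\omega_k$.*

*Proof.* For a contraction $C$, an orthogonal projection $\Pi$ and $F=U\Sigma V^*$,
$$
\operatorname{tr}\big((I-\Pi)CU\Sigma U^*C^*\big)=\operatorname{tr}\big((I-\Pi)CF\,VU^*C^*\big)\le\|(I-\Pi)CF\|_* .
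$$
Let $Z^j,E^j$ be the $2m\times2m$ matrices of Proposition 2, and define $u_j$ as in (16). By Ky Fan's principle, $\rho_{2k}(Z^j)\le\operatorname{tr}\big((I-\Pi_1\oplus\Pi_2)Z^j\big)$. Apply the displayed inequality to both diagonal blocks of every term of $Z^j$, and then the Lipschitz condition. This gives
$$
\rho_{2k}(Z^j)\le\omega_k+2u_j .
$$
The upper right block of $Z^j$ is within distance $u_j$ of $X^j$. That of $E^j\succeq0$ has trace norm at most $\frac12\operatorname{tr}E^j$. Proposition 2(ii) now gives $\|X^j-Y^j\|_*\le3\omega_k+7u_j$, and the discrete Gronwall inequality concludes the proof. ∎

## 3 Examples

### 3.1 Differential Lyapunov equations

Let $G(t,X)=Q(t)\succeq0$, let $X^0\succeq0$, and let $A$ satisfy Assumption 1(a). We take $\Psi_n(Z)=Z+\tau Q(t_{n+1/2})$. Low-rank splittings for this equation were studied in [16].

#### Case 1: Arbitrary positive semidefinite forcing

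The increments do not depend on $Y$, so $L=0$ and $Z^n=X^n$. For the adaptive variant, Proposition 2(i) gives at every step
$$
\operatorname{rank}Y^n+\frac{\|X^n-Y^n\|_*}\theta\ \le\ 12\,\min_{Z}\Big(\operatorname{rank}Z+\frac{\|X^n-Z\|_*}\theta\Big).
$$
Thus truncating at every step is within a factor 12 of computing the full-rank solution and compressing it once, optimally, at the output time. This holds for every step size and every time horizon.

It includes the incompatible random forcing of [1]. Any order reduction there is that of the full-rank splitting. For constant $Q$ and Hermitian $A\preceq0$, Assumption 2 reduces to bounds on $\|Q\|_*$ and $\|AQ+QA\|_*$, and Corollary 1 applies.

#### Case 2: Failure of truncation to the leading singular vectors

Call a rank-$r$ truncation rule *leading* if it maps $\widetilde Y\succeq0$ to a positive semidefinite matrix whose range lies in the span of $r$ leading eigenvectors of $\widetilde Y$. The rule may alter the eigenvalues arbitrarily and may use the whole history. Truncated SVD, soft thresholding to rank $r$ and Frequent Directions are all of this kind.

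**Proposition 4.** *For every $r\ge1$ and $\tau=1/N$, $N\in\mathbb N$, there is a Lyapunov equation on $[0,1]$ with $A=A^*\preceq0$, constant $Q\succeq0$ and $X^0=0$ such that*
$$
\epsilon_{\rm sp}+\max_{t\le1}\rho_1(X(t))\le6r\tau .
$$
*For this equation, the Strang splitting started from $Y^0=0$ and combined with any leading rank-$r$ rule satisfies $\|X(1)-Y^N\|_*\ge1$.*

*Proof.* Take $m=r+1$, $A=\operatorname{diag}(-NI_r,0)$ and $Q=\operatorname{diag}(2e\,I_r,1)$. Then $F_n=\tau\operatorname{diag}(2I_r,1)$, and
$$
X(t)=\operatorname{diag}\big(e\tau(1-e^{-2Nt})I_r,\ t\big),\qquad
X^n=\operatorname{diag}\Big(2\tau\frac{1-e^{-2n}}{1-e^{-2}}I_r,\ t_n\Big).
$$
Both upper left blocks lie between $0$ and $3\tau I_r$. This proves the first inequality.

Suppose $Y^n\succeq0$ is supported in the upper left block. Then $\mathcal S_n(Y^n)$ is block diagonal, with upper left block $\succeq2\tau I_r$ and last entry $\tau$. Its $r$ leading eigenvectors span the first $r$ coordinates, so $Y^{n+1}$ is supported in the same block. Hence $Y^N_{mm}=0$, whereas $X(1)_{mm}=1$. ∎

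A leading rule can therefore satisfy (4) with a constant $C$, even for $k=1$, only if $r\ge1/(6C\tau)$. On the same example, our method with $r\ge12$ has error at most $42r\tau$.

### 3.2 Semilinear parabolic problem

The nonlinear test of [1] is $\partial_tv=\alpha\Delta v+v^3$ on the unit square, with homogeneous Dirichlet conditions and $v(0,x,y)=16x(1-x)y(1-y)$. In grid coordinates, which we use in this subsection, $G(X)=X\circ X\circ X$. The matrix $A$ is $\alpha$ times the one-dimensional difference Laplacian, and $X^0$ is positive semidefinite of rank one with entries in $[0,1]$.

Heun's method gives $\Psi_n(Z)=Z+\tau h(Z)$, where
$$
h(x)=\tfrac12\big(x^3+(x+\tau x^3)^3\big)
$$
acts entrywise. The coefficients of $h$ are nonnegative. By the Schur product theorem, $0\preceq Z\preceq Z'$ implies $0\preceq h(Z)\preceq h(Z')$. So both the exact flow and the scheme preserve positivity, and the increments preserve order.

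Let $T<\frac12$ and $\beta=(1-2T)^{-1/2}$. The matrix $e^{tA}$ has nonnegative entries and row sums at most one. For $x\ge0$ and $s=\tau x^2<\frac12$,
$$
x+\tau h(x)=x\big(1+s+\tfrac32s^2+\tfrac32s^3+\tfrac12s^4\big)\le x(1-2s)^{-1/2}.
$$
The right-hand side is the exact flow of $\dot x=x^3$. By induction, the entries of $X^n$ and of $e^{\frac\tau2\mathcal A}X^n$ lie in $[0,\beta]$.

If $0\preceq Y\preceq X^n$, then $e^{\frac\tau2\mathcal A}Y$ is positive semidefinite with diagonal entries at most $\beta$. All its entries therefore have modulus at most $\beta$. Consequently all conclusions of Theorem 3 hold, with
$$
L=h'(\beta)=3\beta^2+O(\tau),
$$
independently of $m$ and $\alpha$, and with no smallness condition on the error. For the final time $T=0.3$ used in [1], this gives $L=7.5+O(\tau)$.

### 3.3 Riccati and Lindblad equations

For the Riccati equation, $G(X)=Q-XCC^*X$ with $Q\succeq0$. Composing the exact flows of the two terms, in the spirit of [17], gives
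$$
\Psi(Z)=Z'-\tau Z'C(I+\tau C^*Z'C)^{-1}C^*Z'+\tfrac\tau2Q,\qquad Z'=Z+\tfrac\tau2Q .
$$
If $Z'=KK^*$, the first two terms equal $K(I+\tau K^*CC^*K)^{-1}K^*\succeq0$. Thus $\Psi$ preserves positivity. For finite $\gamma$, Assumption 1(c) holds with $L=2\mu+\tau\mu^2$, where $\mu$ bounds $\|C\|_2^2\|Z'\|_2$ on the corresponding neighbourhood.

For the Lindblad equation, $A=-iH$ with $H$ Hermitian, and
$$
G(X)=\sum_j\Big(C_jXC_j^*-\tfrac12\big(C_j^*C_jX+XC_j^*C_j\big)\Big).
$$
The exact flow of $G$ preserves positivity. Taking it as $\Psi_n$, Assumption 1(c) holds with $\gamma=\infty$ and $L=(e^{\tau L_0}-1)/\tau$, where $L_0=2\sum_j\|C_j\|_2^2$. This constant does not depend on $H$.

In both cases Theorems 1 and 2 apply whenever $X^0\succeq0$ and $A$ satisfies Assumption 1(a). The Lindblad equation has no parabolic smoothing, so there we make no claim about the order of $\epsilon_{\rm sp}$.

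## Conclusion

For positivity-preserving splittings of (1) with a normal dissipative stiff part and a Lipschitz nonlinear substep, low-rank approximability of the solution is enough for accurate low-rank integration. A constant factor in the rank suffices, uniformly in the step size, the dimension and the stiffness. Truncation to the leading singular vectors cannot achieve this. It remains open whether the same holds for general non-normal dissipative $A$, and how far the factor 12 can be reduced.

## References

1. C. Scalone, N. Guglielmi, Convergence of a low-rank Strang splitting for stiff matrix differential equations, arXiv:2602.07437 (2026).
2. O. Koch, C. Lubich, Dynamical low-rank approximation, SIAM J. Matrix Anal. Appl. 29 (2007).
3. A. Ostermann, C. Piazzola, H. Walach, Convergence of a low-rank Lie–Trotter splitting for stiff matrix differential equations, SIAM J. Numer. Anal. 57 (2019).
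4. B. Carrel, B. Vandereycken, Projected exponential methods for stiff dynamical low-rank approximation problems, arXiv:2312.00172 (2023).
5. G. Ceruti, L. Einkemmer, J. Kusch, C. Lubich, A robust second-order low-rank BUG integrator based on the midpoint rule, BIT 64 (2024).
6. M. Bachmayr, M. Dolbeault, P. Sachsenmaier, Iterative thresholding low-rank time integration, arXiv:2507.15848 (2025).
7. M. Bachmayr, T. Jin, P. Sachsenmaier, F. Vismara, Iterative thresholding low-rank time integration for high-dimensional problems, arXiv:2608.06905 (2026).
8. M. Dolbeault, P. Sachsenmaier, F. Zoccolan, Accurate rank-controlled step-truncation methods for matrix differential equations, arXiv:2611.29710 (2026).
9. M. Bachmayr, M. Faldum, A space-time adaptive low-rank method for high-dimensional parabolic partial differential equations, J. Complexity 82 (2024).
10. E. Liberty, Simple and deterministic matrix sketching, Proc. KDD (2013).
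11. M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff, Frequent Directions: simple and deterministic matrix sketching, SIAM J. Comput. 45 (2016).
12. M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, Proc. STOC (2015).
13. R. A. Horn, C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press (2013).
14. L. Einkemmer, A. Ostermann, Overcoming order reduction in diffusion-reaction splitting. Part 1: Dirichlet boundary conditions, SIAM J. Sci. Comput. 37 (2015).
15. Q. Ye, L. Luo, Z. Zhang, Frequent direction algorithms for approximate matrix multiplication with applications in CCA, Proc. IJCAI (2016).
16. H. Mena, A. Ostermann, L.-M. Pfurtscheller, C. Piazzola, Numerical low-rank approximation of matrix differential equations, J. Comput. Appl. Math. 340 (2018).
17. T. Stillfjord, Low-rank second-order splitting of large-scale differential Riccati equations, IEEE Trans. Automat. Control 60 (2015).
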